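# Tower-Type Mistake Bounds for Randomized Latent Structured Perceptrons with Real-Valued Features

Claude

*Autonomous unpublished manuscript*

**Abstract**—The latent structured perceptron corrects an error by moving toward a latent explanation of the correct labels, either the best-scoring one (maximized estimation) or a random one (randomized estimation). Its original convergence theorems assume data that can be separated without latent variables. We study finite training sets that only the latent model is assumed to separate. Maximized estimation can then err forever. Uniformly randomized estimation almost surely stops making mistakes, for any features and any order of presentation. Its expected number of mistakes on $n$ samples is bounded by a tower of $n+1$ exponentials, whose argument depends on the margin and the number of latent explanations, plus an initialization term. For real-valued features, a tower is necessary. We construct $n$ samples of length one, with two labels, two latent states per label, signed rational features, and normalized margin $\Omega(1/n)$. Cyclic training on them from a small random initialization makes, with constant probability, at least as many mistakes as a tower of twos of height $n/10$.

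**Index Terms**—Structured perceptron, latent variable, randomized estimation, convergence analysis, lower bound

## 1 Introduction

Latent variables let a linear model fit data that it could not fit otherwise. Sun, Matsuzaki, and Li [1], extending [2], train such models with the *latent structured perceptron*. Each label is split into several latent states. After an error, the weights move away from the predicted latent sequence and toward one that carries the correct labels. They give two rules for selecting that sequence: *maximized estimation* takes the highest-scoring one, and *randomized estimation* takes a random one. Their analysis and experiments both favor the first rule.

However, the convergence theorems for the two rules [1, Theorems 2 and 5] assume that the data are separable *before* the labels are split. This leaves out the situation that motivates the model. The natural hypothesis is *latent separability* [1, Definition 2], which asks that some weight vector rank one correct latent sequence of each sample above all the incorrect ones. Ties aside, no weaker hypothesis allows zero training error.

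We ask how far the convergence theorems extend to this hypothesis. Our contributions are as follows:

- **Maximized estimation can fail.** On an explicit latently separable training set, it errs in every pass with probability close to one.
- **Randomized estimation converges.** On any $n$ latently separable samples it makes finitely many mistakes almost surely. The expectation is bounded by a tower of $n+1$ exponentials, with no dependence on the dimension or the conditioning of the features.
- **The height of the tower is optimal up to a constant factor.** This is the main result. It holds for samples of length one, two latent states per label, normalized margin $\Omega(1/n)$, and a fixed cyclic order.

The two negative results assume a small random initialization, as in [1]. They use signed rational features, whereas [1] works with indicator features. The upper bound covers both kinds.

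## 2 Related Work

### 2.1 Structured and Latent Perceptrons

The perceptron makes at most $R^2/\delta^2$ mistakes on data with radius $R$ and margin $\delta$ [3], and Collins [4] extended this to structured outputs. Updates with latent variables appear in [5], [2], [1]. Sokolov, Riezler, and Cohen [6] obtain regret bounds for latent perceptrons under assumptions on the feedback. We know of no earlier mistake bound, upper or lower, for randomized estimation under latent separability alone.

### 2.2 Boundedness of the Weights

Perceptron weights remain bounded on any finite set of update vectors [7]. Gallant [8] combined this fact with the positive probability of a favorable run of updates to analyze the pocket algorithm. His reasoning can be adapted to give the almost sure convergence in our Theorem 4. Quantitative boundedness theorems [9], [10], [11] depend on geometric parameters of the vectors, so they do not give a bound in terms of $n$ and the margin. We use a drift argument over a state-dependent number of steps, in the manner of [12].

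### 2.3 Lower Bounds

Superpolynomial lower bounds are known for kernel and multiclass perceptrons [13], [14]. On separable data they require very small margins, by [3], [4]. In our example the latent margin is large. The example encodes a coloring problem by two halfspaces, an idea of Blum and Rivest [15], and its dynamics resemble random recoloring [16]. The new ingredient is a mechanism by which the recoloring walk builds ever higher barriers against its own escape.

## 3 Setting and Construction

### 3.1 Problem Definition

There are $n$ samples $(x_i,y_i^*)$. Let $\mathcal S_i^*$ be the set of latent sequences that project to $y_i^*$, and let $\overline{\mathcal S}_i$ contain the remaining ones. Both sets are finite and nonempty. For a real feature map $f$, put

$$R=\max_{i,\;h\in\mathcal S_i^*,\;h'\in\overline{\mathcal S}_i}\|f(h,x_i)-f(h',x_i)\|,\qquad \pi=\min_i\frac1{|\mathcal S_i^*|}.$$

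For sequences of length at most $L$ and $K$ latent states per label, $\pi\ge K^{-L}$.

**Definition 1** ([1, Definition 2]). *The samples are* latently separable with margin $\delta>0$ *if there are a unit vector $U$ and* witnesses *$h_i^\circ\in\mathcal S_i^*$ such that*

$$U\cdot f(h_i^\circ,x_i)-U\cdot f(h',x_i)\ge\delta\quad\text{for all } i\text{ and all } h'\in\overline{\mathcal S}_i.$$

We write $\mathrm{tow}_0(x)=x$, $\mathrm{tow}_{j+1}(x)=2^{\mathrm{tow}_j(x)}$, and $\mathrm{tow}(j)=\mathrm{tow}_j(1)$.

### 3.2 Maximized and Randomized Estimation

The weights start at $w_0$. On sample $i$, the algorithm computes $h'=\arg\max_h w\cdot f(h,x_i)$, breaking ties by a fixed order. If $h'\notin\mathcal S_i^*$, it has made a *mistake*, and it updates

$$w\leftarrow w+f(h^*,x_i)-f(h',x_i).$$

Maximized estimation takes $h^*$ to be a highest-scoring element of $\mathcal S_i^*$. Randomized estimation draws $h^*$ uniformly from $\mathcal S_i^*$, afresh at each mistake. We let $N$ denote the total number of mistakes.

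*Cyclic training* presents a fixed list of samples repeatedly. A *small random initialization* has independent coordinates, each positive with probability at least $1/2$, and always satisfies $\|w_0\|<1/R$.

### 3.3 A Hard Training Set

Our samples have length one. The labels are $+$ and $-$, each with two latent states. An observation is a vector $z$, with features $z$ for label $+$ and $0$ for label $-$. After splitting, the weights form a pair $(w^0,w^1)$, one vector for each latent state of $+$. We call these states *sides*.

The prediction is the sign of $\max_\sigma w^\sigma\cdot z$. A mistake on a positive sample adds $z$ to the side selected by the estimation rule. A mistake on a negative sample subtracts $z$ from the higher-scoring side, and we say that the sample *fires* on that side. Here $R=\max\|z\|$.

The samples will ask for a proper two-coloring of a path, with the sides as colors. A single uncolored vertex, the *hole*, will wander along the path until it leaves at one end. Each inward step raises a barrier farther out. The long time needed to cross one barrier makes the next barrier exponentially higher.

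**Parameters.** Fix $k\ge2$. For $i\ge2$, let

$$T_i=\mathrm{tow}(i+1),\quad W_i=4^iT_i,\quad m_i=\begin{cases}1,&i=2,\\2W_i^2,&i\ge3,\end{cases}\quad \varepsilon_i=\frac{2W_i}{m_i}.$$

Thus $W_2=256$, $\varepsilon_2=512$, and $\varepsilon_i=1/W_i$ for $i\ge3$.

The vertices are $-k-1,\dots,k+1$. Those with $2\le|i|\le k$ are *braked*. Put $\mu_i=2^{18}$ for $|i|\le1$ and $\mu_i=4$ otherwise. Along distinct positive coordinate axes, take a vector $e_i$ with $\|e_i\|^2=\mu_i$ for each vertex, a unit vector $g_i$ for each braked vertex, and unit vectors $c$ and $s$.

**Blocks.** For $1\le i\le k$, block $i$ consists of the following samples, in this order.

| Name | Observation | Label | Present if |
|---|---|---|---|
| fill | $3e_i$ | $+$ | always |
| brake | $3e_i-g_i$ | $-$ | $i\ge2$ |
| pump | $e_i+2e_{i-1}+\varepsilon_{i+1}g_{i+1}$ | $-$ | $i<k$ |
| inward | $e_i+2e_{i-1}$ | $-$ | always |
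| outward | $e_i+2e_{i+1}$ | $-$ | always |

Block $-i$ is obtained by negating the subscripts of $e$ and $g$. Block $0$ consists of the positive fill $3e_0$, followed by the negative samples $e_0+2e_{-1}$ and $e_0+2e_1$. A sample $e_i+2e_j$, with or without a $g$-term, is a *move sample from $i$ to $j$*.

**States.** For a pair of vectors $u=(u^0,u^1)$, write $a_i^\sigma=u^\sigma\cdot e_i$ and $b_i^\sigma=u^\sigma\cdot g_i$. The entry $a_i^\sigma$ is *on* if it equals $1$, *fresh* if it equals $1+\mu_i$, and *off* if it is at most $1-2\mu_i$.

Let $r(i)\in\{0,1\}$ be the parity of $i$. The *home* side of $i$ is $r(i)$ for $i>0$ and $1-r(i)$ for $i<0$. The other side is its *outer* side.

**Definition 2.** *The pair $u$ is a* state with hole $p$ *if the following conditions hold.*

- **(S1)** The entry $a_i^\sigma$ is on if $i>p$ and $\sigma=r(i)$, or if $i<p$ and $\sigma\ne r(i)$. Every other entry equals $1-2\mu_i$, except that on the outer side of a braked vertex it may be any of $-7,-19,-31,\dots$.
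- **(S2)** At a braked vertex, $b_i=16$ on the home side and $b_i<17$ on the outer side. If the outer entry is on, then the outer $b_i$ exceeds $14$.
- **(S3)** $u^\sigma\cdot c=-1$ and $u^\sigma\cdot s=(-1)^\sigma\Lambda$, with $\Lambda$ defined below.

**Header.** Let $(v^0,v^1)$ be the pair in the span of the $e_i$ and $g_i$ that satisfies (S1) and (S2) with hole $0$ and the following choices. Every outer $b_i$ is $0$. The outer entries of $\pm2$ equal $-7-12W_2$. All other off entries equal $1-2\mu_i$.

Let $\Lambda$ be the least positive integer with

$$\Lambda\ge\|v^0\|+\|v^1\|,\qquad \Lambda^2\ge4k+3W_2+8.\tag{1}$$

The *header* consists of two negative samples equal to $2c$, followed by the positive samples $z^0$ and $z^1$, where

$$z^\sigma=v^\sigma+c+(-1)^\sigma\Lambda s.$$

The list $\mathcal D_k$ is the header followed by blocks $-k,\dots,k$. It has $10k+3$ samples, all with rational coordinates. We write $\mathcal D_{k,\nu}$ for the concatenation of $\nu$ copies on disjoint coordinates.

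## 4 Theoretical Analysis

We first state the results and then discuss them. All proofs are in Section 5. Throughout, $k\ge2$ and $\nu\ge1$.

### 4.1 Maximized Estimation

**Theorem 1.** *The $\nu(10k+3)$ samples of $\mathcal D_{k,\nu}$ are latently separable with $R/\delta\le Ck\sqrt\nu$, where $C$ is an absolute constant.*

**Theorem 2.** *Under cyclic training on $\mathcal D_{k,\nu}$ from a small random initialization, maximized estimation makes a mistake in every pass with probability at least $1-(3/4)^\nu$.*

### 4.2 Randomized Estimation

**Theorem 3.** *Under cyclic training on $\mathcal D_{k,\nu}$ from a small random initialization, randomized estimation satisfies*

$$\Pr[N\ge\mathrm{tow}(k+2)]\ge1-(15/16)^\nu.$$

**Theorem 4.** *Let any $n$ samples be latently separable with margin $\delta$. Present them in any order, with repetitions, where the order may depend on past draws. From any $w_0$, randomized estimation satisfies*

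$$\mathbb E N\le\mathrm{tow}_{n+1}\!\left(\frac{6R^2}{\delta^2}\log_2\frac2\pi\right)+\frac{\|w_0\|^2}{R^2}.$$

*In particular, if every sample is presented infinitely often, the weights almost surely become constant and have zero training error.*

### 4.3 Interpretations and Discussions

Consider $n$ samples of length one with real features, two latent states per label, $R/\delta\le Cn$, and $\|w_0\|\le R$. By Theorems 1, 3, and 4, the worst-case expected number of mistakes of randomized estimation is

$$\mathrm{tow}(\Theta(n)).$$

The tiny coefficients $\varepsilon_i$ make $\mathcal D_k$ long to write down, but they do not account for the whole lower bound. The list can be encoded in $O(\mathrm{tow}(k))$ bits, so the number of mistakes is also doubly exponential in the encoding length.

The list $\mathcal D_k$ is not separable without latent variables, because the positive samples $3e_0$ and $3e_1$ have the same sum as the negative samples $e_0+2e_1$ and $e_1+2e_0$. It therefore lies outside the hypotheses of [1, Theorems 2 and 5]. Under latent separability, the comparison in [1] is reversed as far as eventual convergence is concerned: only the randomized rule has a guarantee.

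Restarts remove the tower when the margin is known. Let $m=\lfloor R^2/\delta^2\rfloor+1$, start from zero, and reset the weights to zero after every $m$ mistakes. By Lemma 6 with $V=0$, each attempt is the last with probability at least $\pi^m$. The expected number of mistakes is then at most $m\pi^{-m}$, which is $2^{O(n^2)}$ on $\mathcal D_k$.

## 5 Proofs and Derivations

For the training set of Section 3.3, the *score* of $z$ on side $\sigma$ of a pair $u$ means $u^\sigma\cdot z$.

**Lemma 1.** *On a side where all $b$-values are at most $17$, a move sample from $i$ to $j$ has score at most $-1$ in each of these cases:*

*(a) one of $a_i,a_j$ is off and the other is at most $1$;*

*(b) $a_i$ is fresh, $a_j$ is off, and $\mu_j\ge\mu_i$.*

**Proof.** In case (a), $a_i+2a_j$ is at most $3-2\mu_i$ or at most $3-4\mu_j$. In case (b), it is at most $3-3\mu_j$. Hence it is always at most $3-2\min(\mu_i,\mu_j)\le-5$.

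The $g$-term of a pump adds less than $1$, except in blocks $\pm1$. There it adds at most $17\cdot512$, and $\min(\mu_i,\mu_j)=2^{18}$. □

**Proof of Theorem 1.** Let $\hat U^\sigma$ be the vector in the span of the $e_i$ and $g_i$ with all $b_i=16$, with $a_i=1$ if $\sigma=r(i)$, and with $a_i=1-2\mu_i$ otherwise. Put

$$U^\sigma=\hat U^\sigma-c+(-1)^\sigma(\|\hat U^\sigma\|+2)s.$$

The fill of $i$ has score $3$ on side $r(i)$. By (1),

$$U^\sigma\cdot z^\sigma\ge-\Lambda\|\hat U^\sigma\|-1+\Lambda(\|\hat U^\sigma\|+2)\ge1.$$

On both sides, $2c$ has score $-2$, brakes have score at most $-13$, and move samples have score at most $-1$ by Lemma 1(a). Thus $U/\|U\|$ latently separates $\mathcal D_k$ with margin $1/\|U\|$.

The vectors $v^\sigma$ and $\hat U^\sigma$ have $O(k)$ coordinates, each bounded by an absolute constant. Therefore $\Lambda$, $R$, and $\|U\|$ are $O(\sqrt k)$. Taking $\nu$ copies preserves $R$ and multiplies $\|U\|$ by $\sqrt\nu$. □

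We now follow a run on $\mathcal D_k$. Let $u=w-w_0$ be the sum of the updates so far. Since $\|w_0\|<1/R$, scores under $u$ and under $w$ differ by less than $1$. From here on, scores refer to $u$, and we use three consequences:

- A positive sample is a mistake if both scores are at most $-1$. It is correct if one score is at least $1$.
- A negative sample can fire only on a side where its score exceeds $-1$.
- If a negative sample does not fire, both its scores are below $1$.

The *level* of a braked vertex $i$ is $\lambda_i=b_i+a_i/12$, evaluated on its outer side.

**Lemma 2.** *Suppose that $u$ is a state with hole $p$ when the header or a block begins. Under either estimation rule, $u$ is again a state when it ends. Moreover:*

*(a) The header makes no update. In a block other than $p$, only the brake can fire, and the hole stays at $p$.*

*(b) Block $p$ begins with a mistake on its fill. If $p=0$, the hole moves to $\pm1$. Otherwise, selecting the home side moves the hole one step inward. Selecting the outer side leaves it in place or moves it one step outward. At a braked vertex, an outward move requires $\lambda_p>14$ just after the fill.*

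*(c) As long as the hole is not beyond a braked vertex $i$, the level $\lambda_i$ changes in only two ways. It rises by $1$ when the fill of $i$ is added to the outer side. It falls by $\varepsilon_{|i|}$ when the pump containing $g_i$ fires.*

**Proof.** (a) The sample $2c$ has score $-2$ on both sides. For $z^\sigma$, expand

$$v^\sigma\cdot u^\sigma=\sum_i\frac{(v^\sigma\cdot e_i)\,a_i^\sigma}{\mu_i}+\sum_i(v^\sigma\cdot g_i)\,b_i^\sigma.$$

The second sum is nonnegative. In the first, either $v^\sigma\cdot e_i=1$ and $a_i^\sigma\ge1-2\mu_i$, or $v^\sigma\cdot e_i<0$ and $a_i^\sigma\le1$. So each term is at least $-2$, except for one of $i=\pm2$, whose term is at least $-2-3W_2$. By (S3) and (1),

$$z^\sigma\cdot u^\sigma\ge-2(2k+3)-3W_2-1+\Lambda^2\ge1.$$

The fill of a vertex $i\ne p$ has score $3$ on its on side. No move sample fires in a state, by Lemma 1(a).

A brake has score $3a_i-b_i$. By (S2), it can fire only on an outer side that is off. In that case $b_i<3a_i+1\le-20$. The update lowers $a_i$ by $12$ and raises $b_i$ by $1$, so $u$ remains a state.

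(b) Both entries of $p$ are off, so its fill is a mistake. The update raises $a_p^\sigma$ by $3\mu_p$ on the selected side $\sigma$. This entry can remain off only on the outer side of a braked vertex. Then $u$ is still a state, and the rest of the block behaves as in (a). Otherwise $a_p^\sigma$ is fresh.

If $p$ is braked, its brake comes next. The home score is at most $15-16$, so the brake can fire only on the outer side. If $\sigma$ is the home side, such a firing is harmless, as in (a). If $\sigma$ is the outer side, the score there is $15-b_p$, and there are two cases.

- The brake fires. Then $b_p<16$ beforehand, and $a_p=-7$ and $b_p<17$ afterward. This is a state with hole $p$, and nothing else in the block fires.
- The brake does not fire. Then $b_p>14$, and hence $\lambda_p>14$.

It remains to treat a fresh entry that reaches the move samples. By (S1), exactly one neighbor $j$ of $p$ is on at side $\sigma$. For $p\ne0$, it is the inward neighbor exactly when $\sigma$ is the home side.

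No move sample of this block can fire on side $1-\sigma$, where $a_p$ is off. Any move sample listed before those from $p$ to $j$ leads to the other neighbor $j'$. That neighbor is off at side $\sigma$, and $\mu_{j'}\ge\mu_p$ because $j'$ is inward or $p=0$. By Lemma 1(b), such a sample does not fire.

The sample $e_p+2e_j$ has score $3+\mu_p$ on side $\sigma$. Hence it fires, unless a pump from $p$ to $j$ fires just before it. Either update gives $a_p^\sigma=1$ and $a_j^\sigma=1-2\mu_j$. A pump also lowers $b^\sigma$ at the outward neighbor of $p$, where $\sigma$ is the outer side and is off. The result is a state with hole $j$, so no further move sample fires.

(c) A brake preserves the level. A fill of the outer side raises $a_i$ by $12$. By (b), the pump containing $g_i$ fires only on the outer side of $i$, and moves between $i$ and its inward neighbor affect only the home side of $i$. □

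**Lemma 3.** *After the first presentation of the header, $u$ is the* initial state *$u^\sigma=v^\sigma-c+(-1)^\sigma\Lambda s$, up to renaming the sides, with probability at least $1/4$ under maximized estimation and at least $1/8$ under randomized estimation.*

**Proof.** With probability at least $1/4$, both $c$-coordinates of $w_0$ are positive. The two copies of $2c$ then fire on different sides, giving $u^0=u^1=-2c$. Now $z^0$ has score $-2$ on both sides and is a mistake. Name the side that receives it $0$.

Next, $z^1$ has score $-2$ on side $1$. On side $0$ its score is

$$v^0\cdot v^1-1-\Lambda^2\le-1-\tfrac34\Lambda^2\le-4.$$

So $z^1$ is also a mistake. Maximized estimation adds it to side $1$, and randomized estimation does so with probability $1/2$. □

**Proof of Theorem 2.** Start from the initial state. Until the fill of $\pm2$ is added to its outer side, that outer entry is at most $-7-12W_2$. Whenever the hole is at $\pm2$, the home entry is $-7$, so maximized estimation selects the home side. By Lemma 2, the hole never leaves $\{-2,\dots,2\}$, and every pass contains a mistake.

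Lemma 3 gives probability at least $1/4$ for one copy. The runs on different copies are independent. □

For Theorem 3 we argue on the positive half of the path. The same arguments apply to the negative half. Call a braked vertex $i$ *full* if $\lambda_i\le-W_{|i|}$. By Lemma 2(c), a full vertex that the hole has not passed stays full until the next draw at that vertex.

**Lemma 4.** *Let $2\le i\le k$. If the hole makes $m_i$ inward moves from $i-1$ without visiting $i$, then $i$ is full.*

**Proof.** During this period the outer entry of $i$ is off, so $\lambda_i<b_i<17$. The level does not increase. At each of these moves, the pump of block $i-1$ is presented with score $3+\mu_{i-1}+\varepsilon_ib_i$ on the outer side of $i$.

If the pump fires all $m_i$ times, then $\lambda_i<17-2W_i\le-W_i$. If it fails to fire once, its score at that moment is below $1$. Then $\lambda_i<b_i<-\mu_{i-1}/\varepsilon_i\le-W_i$. □

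**Lemma 5.** *Let $2\le i\le k$ and $q_i=2\cdot4^{1-i}$. Under randomized estimation, the following hold from any state at any boundary between blocks.*

*$(A_i)$ Suppose that the hole is at $p<i$. With probability at least $q_i$, it either never reaches $i$ or finds $i$ full on its first arrival.*

*$(B_i)$ Suppose that the hole is at $i$ and $i$ is full. With probability at most $2^{-i-1}$, it reaches $i+1$ after fewer than $m_{i+1}$ inward moves from $i$.*

**Proof.** We prove $(A_2)$, then $(B_i)$ from $(A_i)$, and then $(A_{i+1})$ from both.

*Proof of $(A_2)$.* The hole cannot reach $2$ without a draw at $1$. The first such draw selects the home side with probability $1/2$. Since $m_2=1$, Lemma 4 then makes $2$ full.

*Proof of $(B_i)$.* Call a draw at $i$ a *renewal* if it selects the home side and the hole afterward either never returns to $i$ or finds $i$ full on its next return. By $(A_i)$, each draw at $i$ is a renewal with conditional probability at least $q_i/2=4^{1-i}$, given everything before that draw.

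Stop the run when the hole reaches $i+1$. Divide it into rounds, starting a new round whenever the hole returns from a renewal. Each round begins with $i$ full. By Lemma 2(b) and (c), the hole can reach $i+1$ during a round only if that round contains more than $W_i$ draws at $i$. In that case none of its first $W_i$ draws is a renewal. Given the past at the start of the round, this has probability at most

$$(1-4^{1-i})^{W_i}\le e^{-4T_i}\le2^{-5T_i}.$$

Every completed round contains an inward move from $i$. The event in $(B_i)$ therefore requires an escape in one of the first $m_{i+1}$ rounds. Since $T_{i+1}=2^{T_i}$, we have $m_{i+1}=2^{4i+5+2T_i}$. A union bound gives probability at most

$$2^{4i+5-3T_i}\le2^{-i-1},$$

where we used $T_i\ge2i+2$.

*Proof of $(A_{i+1})$ for $i<k$.* If the hole is at $i$, the next draw moves it inward with probability $1/2$. Once it is below $i$, with probability at least $q_i$ it either stays below $i$ forever or arrives to find $i$ full.

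In the latter case, $(B_i)$ shows that with probability at least $1/2$ it either never reaches $i+1$ or first makes $m_{i+1}$ inward moves from $i$. These moves make $i+1$ full, by Lemma 4. The total probability is at least $q_i/4=q_{i+1}$. □

**Proof of Theorem 3.** Start from the initial state, in which $\pm2$ are full. Call a vertex $2\le i\le k$ *bad* if it is full at the hole's first arrival, and the hole then reaches $i+1$ after fewer than $m_{i+1}$ inward moves from $i$. Define bad negative vertices symmetrically. By Lemma 5, some vertex is bad with probability at most

$$2\sum_{i\ge2}2^{-i-1}=\tfrac12.$$

Suppose that no vertex is bad. If the hole never reaches $\pm(k+1)$, every pass contains a mistake, and $N=\infty$. Otherwise, say that it reaches $k+1$. By Lemma 4 and induction, each of $2,\dots,k$ is full at the hole's first arrival. The hole therefore makes at least $m_{k+1}$ inward moves from $k$. Each move involves a mistake, so

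$$N\ge m_{k+1}\ge\mathrm{tow}(k+2).$$

With Lemma 3, this gives probability at least $1/16$ for one copy. Independence of the copies completes the proof. □

We turn to the upper bound, for arbitrary latently separable samples. Divide the features and $w_0$ by $R$, so that $R=1$, and put $\rho=1/\delta^2\ge1$. Because the prediction maximizes the score, every update $\Delta$ made at weights $w$ satisfies

$$\|\Delta\|\le1,\qquad w\cdot\Delta\le0.\tag{2}$$

Define the *deficit* of sample $i$ by

$$D_i(w)=\max_{h'\in\overline{\mathcal S}_i}w\cdot\bigl(f(h',x_i)-f(h_i^\circ,x_i)\bigr).$$

This function is $1$-Lipschitz. If a mistake on sample $i$ draws the witness, then $w\cdot\Delta=-D_i(w)$. The next lemma is Novikoff's argument [3] from a nonzero starting point.

**Lemma 6.** *Let $V\ge0$. Suppose that $\tau$ consecutive updates, starting from $w$, all draw witnesses and all concern samples with $D_i(w)\le V$. Then $\tau\le(2V+1)\rho$.*

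**Proof.** Let $d_t=\Delta_1+\dots+\Delta_t$. The hypothesis gives $w\cdot\Delta_t\ge-V$, while (2) gives $(w+d_{t-1})\cdot\Delta_t\le0$. Hence $d_{t-1}\cdot\Delta_t\le V$, and so $\|d_\tau\|^2\le\tau(2V+1)$. On the other hand, $\|d_\tau\|\ge U\cdot d_\tau\ge\tau\delta$. □

**Proof of Theorem 4.** Generate the draws from independent variables $\xi_1,\xi_2,\dots$, uniform on $[0,1)$. The $t$th mistake uses $\xi_t$, arranged so that the witness is drawn whenever $\xi_t<\pi$. Condition on any external randomness in the order of presentation, and let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$. Let $w_t$ be the weights after $\min(t,N)$ mistakes. Both $w_t$ and the event $\{N\ge t\}$ are $\mathcal F_t$-measurable.

Define increasing scales by $V_0=0$ and

$$\ell_j=\lfloor(2V_j+1)\rho\rfloor+1,\qquad V_{j+1}=2\ell_j\pi^{-\ell_j}.$$

We use the potential

$$\Phi_t=\|w_t\|^2+V_{n+1}\mathbf 1[N\ge t].$$

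Suppose that $N\ge t$. There are $n$ deficits $D_i(w_t)$, so one of the $n+1$ intervals $(V_j,V_{j+1}]$, $0\le j\le n$, contains none of them. Take the least such $j$, and write $\ell=\ell_j$. By (2), we always have $\Phi_{t+\ell}-\Phi_t\le\ell$.

With conditional probability $\pi^\ell$, all of $\xi_{t+1},\dots,\xi_{t+\ell}$ are below $\pi$. We claim that in this event

$$\Phi_{t+\ell}-\Phi_t\le\ell-V_{j+1}.\tag{3}$$

If $N<t+\ell$, the indicator drops to zero, and (3) follows from $V_{n+1}\ge V_{j+1}$.

Otherwise $\ell$ updates occur, all drawing witnesses. By Lemma 6, one of them concerns a sample with $D_i(w_t)>V_j$. By the choice of $j$, this deficit exceeds $V_{j+1}$. When that update is made, the weights have moved by less than $\ell$, so the deficit is still at least $V_{j+1}-\ell\ge V_{j+1}/2$. This update changes the squared norm by at most $1-V_{j+1}$, and each other update changes it by at most $1$. This proves (3).

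Consequently,

$$\mathbb E[\Phi_{t+\ell}-\Phi_t\mid\mathcal F_t]\le\ell-\pi^\ell V_{j+1}=-\ell.\tag{4}$$

Set $t_0=0$. If $N\ge t_m$, let $t_{m+1}=t_m+\ell$, with $\ell$ chosen as above at time $t_m$. Otherwise let $t_{m+1}=t_m$. Each $t_m$ is a bounded stopping time, so (4) gives $\mathbb E\Phi_{t_m}+\mathbb Et_m\le\Phi_0$. Since $\Phi\ge0$ and $N\le\lim_m t_m$, monotone convergence yields

$$\mathbb EN\le\|w_0\|^2+V_{n+1}.$$

It remains to bound $V_{n+1}$. Let $A=2\rho\log_2(2/\pi)\ge2$. Since $2\ell_j\le2^{\ell_j}$ and $\ell_j\le2\rho(V_j+1)$, we have $V_{j+1}\le2^{A(V_j+1)}$. The numbers $Y_j=3A(V_j+1)$ therefore satisfy

$$Y_{j+1}\le6A\cdot2^{Y_j/3}\le2^{Y_j},$$

because $6A\le2^{2A}\le2^{2Y_j/3}$. Thus $V_{n+1}\le\mathrm{tow}_{n+1}(3A)$. Undoing the normalization gives the stated bound. □

## 6 Conclusions and Future Work

We showed that the convergence guarantee for randomized estimation extends to every finite latently separable training set, and that no such extension holds for maximized estimation with real-valued features. For such features, the worst-case cost of the extension is a tower whose height is linear in the number of samples, even when the normalized margin is $\Omega(1/n)$.

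The lower bound relies on signed features of very different magnitudes and on the order of the samples within each block. We have not determined the worst case for indicator features or for uniformly sampled training orders. Theorem 4 gives an upper bound in both settings.
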